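# Accumulation of Finite Approximation Errors in the Control Laws of Value Iteration for Nonlinear Systems With Multiplicative Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Wei showed that errors of size ε in undiscounted value iteration change the $i$th performance index function by at most $iε$. This paper determines how far that bound can be improved for the control law of a fixed system. We consider $C^2$ systems whose linearization is controllable apart from $d\ge0$ stable modes that evolve multiplicatively. We impose growth conditions on the cost, assume unique optimal controls on a dense set, and start the iteration at the optimum. If a change of variables frees the multiplicative modes from the control, the one-step loss of the control law is $O(ε\ln(1/ε))$ on compact sets, uniformly in $i$. For every other system in the class, arbitrarily small continuous errors can cause a loss independent of ε within $\exp(C/\sqrt ε)$ iterations. This time scale is optimal. Under a rank condition, the worst-case loss near the origin is asymptotic to $2ε\ln^2 i$, as first $ε\to0$ with this quantity fixed and then the quantity and the neighborhood shrink. An analytic example loses global stability as soon as $2iε>1$.**

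***Index Terms*—Adaptive dynamic programming (ADP), error accumulation, finite approximation errors, lower bounds, optimal control, value iteration.**

## I. INTRODUCTION

Value iteration is the basic recursion of adaptive dynamic programming (ADP). Its iterates are stored in an approximator, so a new error enters at every iteration. With discounting, old errors fade geometrically, and tight bounds on the resulting loss are known [2], [3]. Without discounting they need not fade. Liu and Wei [1, Th. 3.1] proved that additive errors bounded by ε accumulate to at most $iε$ after $i$ iterations. Since this bound diverges, they turned to multiplicative errors, for which they obtained a bound that is uniform in $i$.

Heydari [4], [5] proved boundedness and stability for errors bounded by a fraction of the utility, which forces them to vanish at the origin. Postoyan *et al.* [6] proved practical stability for suitable choices of the approximation parameters, the discount factor, and the number of iterations. The recent analysis of stopping criteria in [7] leaves approximation errors for future work.

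For the performance index function, the bound $iε$ cannot be improved, because a constant error attains it. However, a constant does not change the control law. Thus [1] leaves open whether additive errors really accumulate in the control law of a given system, and how fast. To our knowledge, no earlier work gives a necessary and sufficient condition or a sharp rate.

We answer both questions for systems whose linearization is controllable apart from modes that are multiplied by a state- and control-dependent factor at each step. A population near extinction is a typical mode of this kind. Under the assumptions of Section II, the results are as follows.

1. The control laws tolerate small errors uniformly in $i$, on every compact set, if and only if these modes can be decoupled from the control. Systems with controllable linearization are always on the safe side.
2. In all other cases, errors of size ε can cause a fixed loss within $\exp(C/\sqrt ε)$ iterations, however weak or degenerate the coupling is. If small periodic motions do not change the decay rates of the modes, $C/ε$ iterations suffice.
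3. If steady inputs change the decay rates independently to first order, then $\exp(c/\sqrt ε)$ iterations are necessary. For small losses near the origin we find the exact constant in the exponent, and it does not depend on the system.

The closest earlier work lies outside ADP. Khanin, Khmelev, and Sobolevskii [8] showed that a bounded time-dependent potential on Euclidean space can accelerate the minimizers of a quadratic Lagrangian to speed of order $\ln T$ in time $T$, and no further. Their upper and lower constants differ. The logarithmic profile and the comparison of averages over geometric time scales in Section IV are their ideas. What is added here is the occurrence of this effect in a bounded region around the target of a regulator, its exact constant, and the dichotomy with a time bound that needs no nondegeneracy. We also use the periodic-orbit argument of Livšic [9], Mather's tilting of the cost [10], and the vanishing-discount construction of [11].

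Section II states the problem. Section III proves the dichotomy, and Section IV finds the sharp rate. Section V gives three examples, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider $x_{k+1}=F(x_k,u_k)$ with $u\in\mathbb R^m$ and $x=(y,z)\in\mathbb R^{n-d}\times\mathbb R^d$, where $0\le d\le n$ and

$$y_{k+1}=f(x_k,u_k),\qquad z^{(l)}_{k+1}=\lambda_l\,z_k^{(l)}\exp\varphi^{(l)}(x_k,u_k),\quad l=1,\dots,d. \tag{1}$$

Let $J^*(x_0)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$ over control sequences.

*Assumption 1:* The functions $f$, $\varphi$, and $U$ are $C^2$ and vanish at $(0,0)$. The function $\varphi$ is bounded, $0<|\lambda_l|<1$, and the pair $(f_y(0,0),f_u(0,0))$ is controllable.

*Assumption 2:* $J^*$ is finite and continuous, and there are $c_0,\gamma>0$ such that

$$U(x,u)\ge c_0(|x|^2+|u|^2),\qquad J^*(F(x,u))\le\gamma U(x,u). \tag{2}$$

*Assumption 3:* The optimal control sequence is unique for a dense set of initial states.

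The second inequality in (2) is condition (30) of [1]. Assumption 1 replaces the Lipschitz and controllability hypotheses of [1]. For $d\ge1$, a state with $z\neq0$ reaches the origin only asymptotically (see, however, Example 5.3). Assumption 3 is used only in Theorem 3.2.

To isolate the effect of the errors, we start at the optimum:

$$\hat V_0=J^*,\qquad \hat V_{i+1}(x)=\min_u\{U(x,u)+\hat V_i(F(x,u))\}+\pi_i(x). \tag{3}$$

The errors $\pi_i$ are continuous and $|\pi_i|\le ε$, as in (18) of [1]. The iterative control $\hat v_i(x)$ is any minimizer in (3). Define the *loss* of a step by

$$a(x,u)=U(x,u)+J^*(F(x,u))-J^*(x)\ge0,$$

and let $\Omega_R=\{x:J^*(x)\le R\}$, which is compact. We study

$$\Lambda_i(ε,R)=\sup a(x,\hat v_i(x)),$$

where the supremum is over all errors, all $x\in\Omega_R$, and all minimizers. It is nondecreasing in $i$, since the first error may be zero. The estimate of [1] gives $\Lambda_i\le2iε$.

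A *path* is a sequence $(x_k,u_k)$ obeying (1). Its accumulated loss and its *phase* are

$$S_t=\sum_{k<t}a(x_k,u_k),\qquad \Theta_t=\sum_{k<t}\varphi(x_k,u_k).$$

Primes refer to a second path from the same initial state. The two paths *meet* at time $t\ge1$ if $x_t=x_t'$, and then $S_t-S_t'$ is the difference of their accumulated utilities. By (1),

$$z_t^{(l)}=\lambda_l^t\,z_0^{(l)}\exp\Theta_t^{(l)}. \tag{4}$$

Hence paths with equal $y_t$ and $\Theta_t$ meet. Conversely, paths that meet have equal $\Theta^{(l)}_t$ if $z_0^{(l)}\ne0$.

With $\rho=\gamma/(1+\gamma)$, (2) gives

$$J^*(x_{k+1})\le\rho\,\big(J^*(x_k)+a(x_k,u_k)\big). \tag{5}$$

An *η-path* is a path each of whose steps loses at most η. If it starts in $\Omega_R$ and $\eta\le R/\gamma$, it stays there and

$$J^*(x_k)\le\rho^kR+\gamma\eta. \tag{6}$$

A small $\Lambda_i$ therefore makes $\hat v_i$ practically stabilizing.

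*Definition 2.1:* System (1) is *decoupled* if $\varphi(x,u)=g(x)-g(F(x,u))$ for some $C^1$ function $g:\mathbb R^n\to\mathbb R^d$.

In that case $\tilde z^{(l)}=z^{(l)}\exp g^{(l)}(x)$ obeys $\tilde z^{(l)}_{k+1}=\lambda_l\tilde z^{(l)}_k$ under every control. Systems with $d=0$ are decoupled.

Below, $C$ denotes constants that may change from line to line. They may depend on the problem and on $R$, but not on ε, $i$, or the length of a path.

## III. PROPERTIES OF THE ITERATIVE CONTROL LAWS WITH FINITE APPROXIMATION ERRORS

### A. Greedy Paths and Local Structure

A *greedy path* of iteration $i$ uses $u_k=\hat v_{i-k}(x_k)$ for $0\le k\le i$. By dynamic programming, the greedy paths from $x_0$ are exactly the minimizers of

$$S_{i+1}+\sum_{k=1}^i\pi_{i-k}(x_k). \tag{7}$$

*Lemma 3.1:* Let $F$ and $U$ be continuous, and let Assumption 2 hold.

(a) A greedy path satisfies $S_{i+1}\le2iε$. If another path meets it at time $t\le i+1$, then $S_t\le S'_t+2εt$.

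(b) For every path $w$ of $i+1$ steps there is a limit $w'$ of greedy paths from the same state such that

$$2ε\,\#\{1\le k\le i:x'_k\ne x_k\}\le S_{i+1}. \tag{8}$$

If $S_{i+1}<2iε$, the paths meet, and at their first meeting time $t$,

$$S_t-S'_t\ge2ε(t-1). \tag{9}$$

(c) If $x_0\in\Omega_R$ and $\Lambda_i(ε,R)\le\eta\le R/\gamma$, then $w'$ is an η-path.

*Proof:* For (a), compare in (7) first with an optimal path, and then with the path obtained by replacing the first $t$ steps.

For (b), take $\pi_{i-k}(x)=-ε+2ε\min\{1,N|x-x_k|\}$ and let $N\to\infty$. The greedy paths lie in a compact set by (a) and (2). The continuous functionals (7) increase, up to a constant, to

$$S'_{i+1}+2ε\,\#\{1\le k\le i:x'_k\ne x_k\}.$$

Any limit $w'$ of their minimizers therefore minimizes this functional. Comparison with $w$ gives (8). Replacing the first $t$ steps of $w'$ by those of $w$ gives (9).

Part (c) follows by induction along each greedy path, using (5) and the monotonicity of $\Lambda_i$. ∎

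Let $(A,B)$ be the linearization of $F$ at $(0,0)$, which is stabilizable. Let $U_2$ be the quadratic part of $U$, and write $|v|_H^2=v^THv$. The Riccati equation supplies $P,H>0$ and $K$ such that $A_K=A+BK$ is Schur stable and

$$U_2(x,u)+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_H^2.$$

With derivatives taken at $(0,0)$, put

$$\Sigma=\varphi_u+(\varphi_x+\varphi_uK)(I-A_K)^{-1}B,\qquad G=\tfrac12H^{-1}\Sigma^T.$$

The next lemma solves the local problem with utility $U^\theta=U-\theta^T\varphi$, $\theta\in\mathbb R^d$. It is a parametric discrete-time form of a standard construction [12].

*Lemma 3.2:* Let Assumptions 1 and 2 hold. For small $(x,\theta)$ there are a $C^1$ feedback $u^\theta(x)$, a continuous function $h^\theta(x)$ that is $C^2$ in $x$, and a $C^2$ function $\beta(\theta)$ with the following properties.

(a) As $(x,u,\theta)\to0$,

$$a^\theta(x,u):=U^\theta(x,u)+\beta(\theta)+h^\theta(F(x,u))-h^\theta(x)=(1+o(1))\,|u-u^\theta(x)|_H^2. \tag{10}$$

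Near the origin, $h^0=J^*$, $a^0=a$, and $u^0$ is the unique optimal control. Also, $\partial_\theta u^\theta(0)=G$ at $\theta=0$.

(b) In a suitable norm, used from now on, the maps $x\mapsto F(x,u^\theta(x)+v)$ have a common Lipschitz constant $\mu<1$ for small $x,\theta,v$. For $v=0$, the fixed point $x^\theta=(y^\theta,z^\theta)$ is $C^1$ in θ, and

$$\nabla\beta(\theta)=\varphi(x^\theta,u^\theta(x^\theta)),\qquad \beta(0)=0,\qquad \nabla\beta(0)=0,\qquad\beta''(0)=2G^THG.$$

(c) For small $x,\theta,\bar y$, there are $n$ steps $u_k=u^\theta(x_k)+v_k$ that lead from $x$ to a state with $y=\bar y$. The corrections $v_k$ are continuous in the data, and $|v_k|\le C(|x-x^\theta|+|\bar y-y^\theta|)$.

*Proof:* Consider, in the space of bounded sequences, the equations $x_0=x$ and

$$x_{k+1}=F(x_k,u_k),\quad p_k=\nabla_xU^\theta+F_x^Tp_{k+1},\quad 0=\nabla_uU^\theta+F_u^Tp_{k+1}. \tag{11}$$

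In the variables $v=u-Kx$ and $q=p-2Px$, their linearization at zero is equivalent to

$$q_k=A_K^Tq_{k+1}-(\varphi_x+\varphi_uK)^T\theta,\quad 2Hv_k=\varphi_u^T\theta-B^Tq_{k+1},\quad x_{k+1}=A_Kx_k+Bv_k.$$

This triangular system has a unique bounded solution for every bounded forcing. Without additional forcing, $v_k=G\theta$.

By the implicit function theorem, (11) has a unique small solution, which is $C^1$ in $(x,\theta)$. Write $u_0=u^\theta(x)$ and $p_0=p^\theta(x)$. Uniqueness gives $u_k=u^\theta(x_k)$ and $p_k=p^\theta(x_k)$. The closed loop has derivative $A_K$ at zero, which yields the contraction and its fixed point.

Set $\beta(\theta)=-U^\theta(x^\theta,u^\theta(x^\theta))$. Differentiating and using (11) at the fixed point gives the formula for $\nabla\beta$. Hence $\beta''(0)=\Sigma G=2G^THG$.

Let $h^\theta(x)$ be the sum of $U^\theta+\beta(\theta)$ along the closed loop. This series and its $x$-derivative converge geometrically. By (11), the $k$th term has differential $p_k^Tdx_k-p_{k+1}^Tdx_{k+1}$, so $\nabla h^\theta=p^\theta$. Thus $a^\theta$ and its $u$-gradient vanish at $u^\theta(x)$. Its $u$-Hessian is continuous and equals $2H$ at zero, which proves (10).

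Clearly $J^*\le h^0$. By (2), an optimal path from a small $x$ then stays small and converges to zero. Its cost is $h^0(x)+\sum a^0$, which proves the rest of (a).

Finally, by Assumption 1 the linearized map $(v_0,\dots,v_{n-1})\mapsto y_n$ is onto. The implicit function theorem, applied on a complement of its kernel, gives $C^1$ corrections that vanish when $(x,\bar y)=(x^\theta,y^\theta)$. This proves (c). ∎

### B. Decoupled Systems

*Theorem 3.1:* Let Assumptions 1 and 2 hold, and let (1) be decoupled. For every $R$ there is $C$ such that, for all small ε,

$$\sup_i\Lambda_i(ε,R)\le Cε\ln(1/ε).$$

*Proof:* Take a greedy path from $\Omega_R$. Suppose that $k\le i+1$ is large and $J^*(x_k)$ is small, with thresholds independent of ε and $i$. Form a second path that is optimal for $k-n$ steps and then steers $y$ to $y_k$ by Lemma 3.2(c) with $\theta=0$. Both endpoints are small and have the same $(y,\tilde z)$. Since $(y,\tilde z)$ is a coordinate system near zero, the paths meet. Lemma 3.1(a) gives

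$$S_k\le2εk+C(\rho^k+J^*(x_k)).$$

If $2t\le i+1$, averaging (5) gives a $k\in(t,2t]$ with $J^*(x_k)\le\rho^tR+\gamma S_{2t}/t$. Thus, whenever $t$ is large and $S_{2t}/t$ is small,

$$S_t\le C_1(εt+\rho^t+S_{2t}/t). \tag{12}$$

Let $M=\max\{4,2C_1\}$, and fix a large $t_0\ge2M$. We show by downward induction that

$$S_t\le M(εt+\rho^t),\qquad t_0\le t\le i+1.$$

If $2t>i+1$, this follows from $S_t\le2iε$. Otherwise the induction hypothesis gives $S_{2t}/t\le2M(ε+\rho^t/t)$. This is small and is at most $εt+\rho^t$, so (12) completes the step.

Now take $t=\lceil\ln ε/\ln\rho\rceil$ and use $S_1\le S_t$. If $t>i+1$, use $S_1\le2iε$ instead. ∎

*Remark 3.1:* For a continuous initial function with $J^*\le\hat V_0\le\delta J^*$, as in [1], the first bound of Lemma 3.1(a) gains the term $(\delta-1)\rho^{i+1}R$. The same proof then bounds the loss by $C(ε\ln(1/ε)+\rho^i)$.

### C. Systems That Are Not Decoupled

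*Theorem 3.2:* Let Assumptions 1–3 hold, and suppose that (1) is not decoupled. There are $R,\eta,C>0$ such that, for every $0<ε\le1$,

$$\Lambda_i(ε,R)>\eta\qquad\text{whenever } i\ge\exp(C/\sqrt ε).$$

If every periodic path in some neighborhood of $(0,0)$ has zero phase over a period, then $i\ge C/ε$ suffices.

*Proof:* Choose small closed balls $X$ and $\mathcal V$ about zero such that $\Phi(x,v)=F(x,u^0(x)+v)$ maps $X\times\mathcal V$ into $X$ and is a μ-contraction in $x$. Call the paths of this restricted system *local*. For small η, every η-path from $X$ is local, by compactness and the uniqueness of $u^0$. Under the extra hypothesis, we choose the balls so that Case 1 applies.

**Case 1: every local periodic path has zero phase.** Then every local path satisfies

$$|\Theta_t|\le C(|x_0|+|x_t|). \tag{13}$$

Indeed, the composition of its maps $\Phi(\cdot,v_k)$ has a fixed point $\bar x$ with $|\bar x-x_0|\le|x_t-x_0|/(1-\mu)$. At time $k$, the periodic path from $\bar x$ is within $\mu^k|\bar x-x_0|$ of the given path. Summing the differences of $\varphi$ gives (13).

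Call an infinite path *settling* if it eventually lies in the interior of $X$ and uses $u^0$. Optimal paths are settling. A settling path has finite total loss and a limiting phase $\Theta_\infty$. If its initial controls are kept and $x_0$ is varied slightly, $\Theta_\infty$ is a $C^1$ function of $x_0$.

If $\Theta_\infty$ depended only on $x_0$, it would serve as $g$ in Definition 2.1. Hence, for some $l$, there is a nonempty open set of states each having two settling paths with different $\Theta^{(l)}_\infty$. In this set choose $x_0$ with $z_0^{(l)}\ne0$ and a unique optimal path, and let $R=J^*(x_0)$. Some settling path $w$ from $x_0$ has a value of $\Theta_\infty^{(l)}$ at distance $4\kappa>0$ from the optimal one.

Choose $t_0$ large and then η small, so that the following hold.

- For $t\ge t_0$, the phases $\Theta_t^{(l)}$ of $w$ and of the optimal path are within κ of their limits.
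- At time $t_0$, this phase of any η-path from $x_0$ is within κ of the optimal one. This follows from compactness and uniqueness.
- After time $t_0$, this phase of such an η-path changes by less than κ. This follows from (6) and (13).

By (4), no η-path meets $w$ at a time $t\ge t_0$. If $\Lambda_i(ε,R)\le\eta$, Lemma 3.1(b) and (c) give $2ε(i-t_0)\le S_\infty$, where $S_\infty$ is the total loss of $w$. Hence $i<C/ε$, which implies both assertions.

**Case 2: some local periodic path has nonzero phase.** Choose $\phi=\pm\varphi^{(l)}$ with positive sum over its period, and choose $R$ with $X\subset\Omega_R$. We construct a path that starts with a bad step and that no η-path can join cheaply enough to satisfy (9).

*Step 1: Optimal paths for a tilted cost.* For each real θ there are a number $b(\theta)$ and a continuous function $\chi_\theta$ on $X$, with $|\chi_\theta|\le C(1+|\theta|)$, such that

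$$\min_{v\in\mathcal V}\{a-\theta\phi+b(\theta)+\chi_\theta(\Phi(x,v))-\chi_\theta(x)\}=0. \tag{14}$$

To see this, let $W_\alpha$ be the optimal local cost for the utility $a-\theta\phi$ with discount factor α. By contraction, its Lipschitz constant is at most $C(1+|\theta|)$. Along a subsequence $\alpha\uparrow1$, we have $W_\alpha-W_\alpha(0)\to\chi_\theta$ uniformly and $(1-\alpha)W_\alpha(0)\to-b(\theta)$. The Bellman equation becomes (14).

Call a local path *θ-optimal* if every step attains (14). For a path segment, write

$$E_\theta=\sum\,(a-\theta\phi+b(\theta)).$$

For bounded θ, we have $E_\theta\ge-C$ on all local segments and $E_\theta\le C$ on θ-optimal ones. By (4) and (14), a θ-optimal segment with $z^{(l)}\neq0$ has the least loss among local segments with the same length and endpoints.

Thus $b(\theta)$ is the largest long-run mean of $\theta\phi-a$. It is convex and Lipschitz, it satisfies $b\ge0=b(0)$, and it is positive for large θ.

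Since $b$ may have corners, we use Minty's parametrization [13]. For $\tau\ge0$, let $\theta(\tau)$ minimize $b(\theta)+(\theta-\tau)^2/2$. Then $s(\tau)=\tau-\theta(\tau)$ is a subgradient of $b$ at $\theta(\tau)$. Both functions are nondecreasing and 1-Lipschitz, both vanish at zero, and $s$ is bounded.

Fix $\bar\tau$ such that $\bar\theta=\theta(\bar\tau)>1$ and $b(\bar\theta-1)>0$. Along an infinite η-path from $X$, (2) and (6) give $\limsup|\phi|\le C\sqrt\eta$. We can therefore fix $\eta\le R/\gamma$ so small that no such path is θ-optimal for any $\theta\in[\bar\theta-1,\bar\theta]$.

*Step 2: The path.* For an integer $N\ge\bar\tau$, put $\Delta=\bar\tau/N$ and

$$\theta_j=\theta(\bar\tau-j\Delta),\quad s_j=s(\bar\tau-j\Delta),\quad T_j=2^j\lceil\Delta^{-4}\rceil,\qquad 0\le j\le N.$$

Let $w$ consist of stages $0,\dots,N$, where stage $j$ is $(\theta_j-\Delta^2)$-optimal and has $T_j$ steps. We arrange that $z_0^{(l)}\ne0$ and $S_1>\eta$. This is possible by discarding the beginning of an infinite $(\theta_0-\Delta^2)$-optimal path. Let $i+1=\sum_jT_j$.

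On the first $T\le T_j$ steps of stage $j$, the subgradient inequality gives

$$-C\le E_{\theta_j}-E_{\theta_j-\Delta^2}\le\Delta^2\Big(Ts_j-\sum\phi\Big).$$

Hence $\sum\phi\le Ts_j+C\Delta^{-2}$ and $E_{\theta_j}\le C+C\Delta^2T$. For $j\le p\le N$, it follows that

$$E_{\theta_p}\le E_{\theta_j}+(\theta_j-\theta_p)\Big(\sum\phi-Ts_p\Big)\le C\big(1+(p-j)^2\big)\Delta^2T_j. \tag{15}$$

Here we used $(\theta_j-\theta_p)(s_j-s_p)\le(p-j)^2\Delta^2$ and $\Delta^{-2}\le\Delta^2T_j$.

Suppose that the $t$th step of $w$ lies in stage $p\ge1$. Then $T_p\le2(t-1)$. Summing (15) over $j\le p$ shows that $E_{\theta_p}\le C\Delta^2(t-1)$ on the first $t$ steps. A local path that meets $w$ at time $t$ has the same $\sum\phi$ and satisfies $E'_{\theta_p}\ge-C$. Therefore

$$S_t-S'_t\le C_2\Delta^2(t-1). \tag{16}$$

Since $\theta_N=0$, we also have $S_{i+1}\le C_2\Delta^2i$. The constant $C_2$ does not depend on $N$.

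*Step 3: Conclusion.* Choose $N\le C/\sqrt ε$ with $C_2\Delta^2<2ε$, and suppose that $\Lambda_i(ε,R)\le\eta$. Lemma 3.1 gives an η-path $w'$, necessarily local, whose first meeting with $w$ satisfies (9).

By (16), the meeting occurs in stage 0. There $S_t\le S_t'$, so (9) forces $t=1$. But then $S_1'\ge S_1>\eta$, a contradiction. Finally, $i\le2^{N+1}\lceil\Delta^{-4}\rceil\le\exp(C/\sqrt ε)$, and $\Lambda_i$ is nondecreasing in $i$. ∎

*Corollary 3.1:* Under Assumptions 1–3, $\lim_{ε\to0}\sup_i\Lambda_i(ε,R)=0$ for every $R$ if and only if (1) is decoupled.

*Remark 3.2:* The lower bounds in Theorem 3.2 and in Theorem 4.1 below do not need critics that are negative or nonzero at the origin. Adding ε to each error changes no control. Since $\varphi$ is bounded, all paths of $i+1$ steps from the chosen initial state keep $z^{(l)}$ away from zero, so the errors can also be cut off near the origin. The resulting errors lie in $[0,2ε]$, and every $\hat V_j$ is positive definite.

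## IV. SHARP GROWTH RATE UNDER A RANK CONDITION

In this section, Assumptions 1 and 2 hold, $d\ge1$, and

$$\operatorname{rank}\begin{bmatrix}A-I&B\\ \varphi_x&\varphi_u\end{bmatrix}=n+d. \tag{17}$$

By a Schur complement, (17) says that Σ has rank $d$. Hence $G$ is injective and $\beta''(0)>0$. We first extend (10) to an inequality for all controls, so that large excursions are covered.

*Lemma 4.1:* There are $\theta_*,c_1>0$, a compact neighborhood $D$ of $(0,0)$ within the domain of Lemma 3.2, and a bounded continuous function $\bar h^\theta(x)$ on $\{|\theta|\le\theta_*\}\times\mathbb R^n$ with the following property. Define $\bar a^\theta$ as in (10), with $\bar h^\theta$ in place of $h^\theta$. Then $\bar a^\theta=a^\theta$ in a fixed neighborhood of $(0,0)$, and

$$\bar a^\theta\ge\tfrac12|u-u^\theta(x)|_H^2\ \text{ on }D,\qquad \bar a^\theta\ge c_1(1+U)\ \text{ off }D. \tag{18}$$

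*Proof:* Fix a small $r>0$ and $r'\in(\rho r,r)$. Let

$$D=\{(x,u):U(x,u)\le4r,\ J^*(F(x,u))\le r'\}.$$

Put $\bar h^\theta=\min\{h^\theta,r\}$ on the ball where $h^\theta$ is defined, and $\bar h^\theta=r$ elsewhere. For small θ this is continuous. It tends uniformly to $\min\{J^*,r\}$ as $\theta\to0$.

On $D$ we have $\bar h^\theta(F)=h^\theta(F)$ and $\bar h^\theta(x)\le h^\theta(x)$. Thus $\bar a^\theta\ge a^\theta$, with equality near $(0,0)$.

If $U>4r$, then $\bar a^0\ge U-r$. If $J^*(F)>r'$, then $\bar a^0\ge U-(r-r')$, and (2) gives $U\ge r'/\gamma>r-r'$. So $\bar a^0\ge2c_1(1+U)$ off $D$ for some $c_1>0$. Since $\varphi$ is bounded, $\bar a^\theta\to\bar a^0$ uniformly, and (18) follows. ∎

Decrease $\theta_*$ so that $\beta''>0$ on $|\theta|\le\theta_*$, and define

$$L(s)=\max_{|\theta|\le\theta_*}\{\theta^Ts-\beta(\theta)\},\qquad \|s\|^2=\tfrac12s^T\beta''(0)^{-1}s.$$

The function $L$ is convex and nonnegative. Near zero it is $C^2$, $\nabla L$ is the inverse of $\nabla\beta$, and $|G\nabla L(s)|_H=(1+o(1))\|s\|$. Since $\bar a^\theta\ge0$, every segment of $t$ steps with mean phase $s$ satisfies

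$$\sum U\ge tL(s)-C. \tag{19}$$

The next lemma shows that (19) can be nearly attained with a prescribed endpoint.

*Lemma 4.2:* There is $r_0>0$ with the following property. Let $x_0\in\Omega_R$, $|\bar y|\le r_0$, and $|s|\le r_0$, and let $t$ be large in terms of $R$. Then some path from $x_0$ has $y_t=\bar y$, $\Theta_t=ts$, and

$$\sum_{k<t}U\le tL(s)+C. \tag{20}$$

Its first $k_0=k_0(R)$ steps are optimal, where $k_0=0$ for small $R$. For small θ, its remaining steps satisfy $\bar a^\theta=a^\theta$ and

$$\sum_{k_0\le k<t}a^\theta\le C\big(t|s-\nabla\beta(\theta)|^2+|\bar y-y^\theta|^2+1/t\big). \tag{21}$$

*Proof:* Follow an optimal path until (5) guarantees a small state. Then use $u^\xi$ with a small parameter ξ, and correct the last $n$ steps by Lemma 3.2(c).

Before the correction, the state approaches $x^\xi$ geometrically. The mean phase $\Psi(\xi)$ is therefore continuous and within $C/t$ of $\nabla\beta(\xi)$. Brouwer's theorem, applied on a small ball to

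$$\xi\mapsto\nabla L\big(s+\nabla\beta(\xi)-\Psi(\xi)\big),$$

gives ξ with $\Psi(\xi)=s$ and $|\xi-\nabla L(s)|\le C/t$.

At the fixed point $x^\xi$, the utility is $\xi^T\nabla\beta(\xi)-\beta(\xi)=L(\nabla\beta(\xi))$, which gives (20). By (10), each uncorrected step contributes at most $C|\xi-\theta|^2$ to (21). Lemma 3.2(c) bounds the last $n$ terms. ∎

*Theorem 4.1:* Let Assumptions 1 and 2 and condition (17) hold, with $d\ge1$. Let $ε\to0$, and let $i=i(ε)$ satisfy $\sqrt{2ε}\,\ln i\to\ell$.

(a) If $\ell=0$, then $\Lambda_i(ε,R)\to0$ for every $R$.

(b) For every $\kappa>0$ there are $\ell_0,R_0>0$ such that, if $0<\ell\le\ell_0$ and $0<R\le R_0$, then

$$(1-\kappa)\ell^2\le\liminf\Lambda_i(ε,R)\le\limsup\Lambda_i(ε,R)\le(1+\kappa)\ell^2.$$

*Proof:* Let $\kappa\le1/10$. It suffices to obtain (b) with factors $1\pm O(\kappa)$. Throughout, $\ell_0$ and $R_0$ are small in terms of κ, and ε is small in terms of all other quantities.

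*Step 1: The lower bound.* Choose $\omega\in\mathbb R^d$ with $|G\omega|_H=1$, and $x_0\in\Omega_R$ with all $z_0^{(l)}\ne0$. Write $\ln_+=\max\{\ln,0\}$, and define a path $w$ by

$$u_k=u^{\theta_k}(x_k),\qquad \theta_k=c\,\omega\ln_+\frac{i}{4(k+1)},\qquad c=(1-\kappa)\sqrt{2ε}.$$

By contraction, $w$ stays small. By (10), $S_{i+1}\le(1+\kappa)c^2i/2<2iε$.

The squared deviations of $\ln1,\dots,\ln t$ from their mean sum to at most $t-1$. Indeed, adding the term $\ln t$ increases this sum by at most the square of its distance from the previous mean. That distance is at most one, because

$$t^{t-1}/(t-1)!=\prod_{k=1}^{t-1}(1+1/k)^k\le e^{t-1}.$$

A 1-Lipschitz transformation does not increase the sum. If $\bar\theta$ is the mean of $\theta_0,\dots,\theta_{t-1}$, we therefore have

$$\sum_{k<t}\bar a^{\bar\theta}(x_k,u_k)\le(1+\kappa)c^2(t-1).$$

Any path that meets $w$ at time $t$ has the same phase, and $\bar a^{\bar\theta}\ge0$ along it. Hence $S_t-S_t'\le(1+\kappa)c^2(t-1)$.

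Since $(1+\kappa)c^2<2ε$, the path $w'$ of Lemma 3.1(b) must meet $w$ at $t=1$. Thus

$$\Lambda_i\ge S_1'\ge S_1\ge(1-\kappa)c^2\ln^2(i/4)\longrightarrow(1-\kappa)^3\ell^2.$$

*Step 2: One change of time scale.* For the upper bounds we may assume $i\ge ε^{-2}$, by monotonicity. Take a greedy path from $\Omega_R$ whose first loss is within ε of $\Lambda_i$, and put

$$s_t=\Theta_t/t,\qquad e_t=\frac1t\sum_{k<t}U(x_k,u_k)-L(s_t).$$

Fix $M\ge1$ such that the constants in (19) and (20) are at most $\kappa^2M$. Then $e_t\ge-\kappa^2ε$ for $t\ge M/ε$. Call $t\in[M/ε,\,i+1]$ *good* if

$$\|s_t\|\le3\ell_0\quad\text{and}\quad e_t\le(2+\kappa^2)ε.$$

By Lemmas 3.1(a) and 4.2, the second condition follows from the first when $|y_t|\le r_0$. The total utility is at most $2iε+R$, so $i+1$ is good and $s_{i+1}=O(\sqrt ε)$.

For a good $t$ and $\theta=\nabla L(s_t)$,

$$\sum_{k<t}\bar a^\theta(x_k,u_k)\le te_t+C\le Cεt. \tag{22}$$

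Since $\ell_0$ is small, $|y^\theta|\le r_0/2$. By (18) and contraction, a fixed number of consecutive steps with $\bar a^\theta$ below a fixed threshold leads to $|y|\le r_0$. So (22) leaves only $O(εt)$ times $k\le t$ with $|y_k|>r_0$.

If $t\ge2M/ε$, we can therefore choose $t'$ with $|y_{t'}|\le r_0$ and $p:=t'/t=1-\kappa+O(ε)$. Let $\bar s$ be the mean phase between $t'$ and $t$, so that $s_t=ps_{t'}+(1-p)\bar s$. Applying (19) to this segment gives

$$pL(s_{t'})+(1-p)L(\bar s)-L(s_t)\le e_t-pe_{t'}+\kappa^2ε. \tag{23}$$

The left side is nonnegative and the right side is at most $3ε$. Hence $e_{t'}=O(ε)$. Since $L$ is convex, and strongly convex near $s_t$, both $s_{t'}$ and $\bar s$ are within $O(\sqrt ε)$ of $s_t$.

Taylor's formula now bounds the left side of (23) below by $(1-\kappa)\frac p{1-p}\|s_{t'}-s_t\|^2$. Replacing $p$ by $1-\kappa$ costs $O(ε^2)$, so

$$\frac{(1-\kappa)^2}{\kappa}\|s_{t'}-s_t\|^2\le e_t-(1-\kappa)e_{t'}+2\kappa^2ε. \tag{24}$$

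*Step 3: Summation over scales.* Start at $t=i+1$ and repeat Step 2. After $N$ repetitions, the right sides of (24) sum to at most $2N\kappa(1+2\kappa)ε+3ε$. Also $N\kappa\le\ln(i+1)$. By the Cauchy–Schwarz inequality, the time $t$ then reached satisfies

$$\|s_t\|\le\frac{1+\kappa}{1-\kappa}\,\ell+o(1), \tag{25}$$

uniformly in $N$. Thus this time is good again, and the induction continues until $M/ε\le t<2M/ε$. At that time, the right side of (22) is bounded independently of ε.

*Step 4: The first control.* From any sequence $ε\to0$, (18) and (22) let us extract a subsequence along which the final parameters $\nabla L(s_t)$ converge to some θ and the paths converge step by step. The limit path satisfies $\sum_k\bar a^\theta<\infty$, and (25) gives $|G\theta|_H\le(1+O(\kappa))\ell$.

By (18), the limit path eventually stays in $D$, and $u_k-u^\theta(x_k)$ is square summable from then on. By contraction, so are $x_k-x^\theta$ and $\varphi(x_k,u_k)-\nabla\beta(\theta)$. Hence, on the limit path,

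$$y_t\to y^\theta,\qquad t\,|s_t-\nabla\beta(\theta)|^2\to0. \tag{26}$$

Fix a large $t$, and join each greedy path at time $t$ by Lemma 4.2. The two paths have the same endpoints and phase, so $S_t-S_t'$ is also the difference of their sums of $\bar a^\theta$. By Lemma 3.1(a), it is at most $2εt$. Let first $ε\to0$ and then $t\to\infty$. By (26), the right side of (21) tends to zero.

In case (b), $k_0=0$, and we obtain $\bar a^\theta(x_0,u_0)=0$. Thus $u_0=u^\theta(x_0)$, and

$$a(x_0,u_0)\le(1+\kappa)|G\theta|_H^2\le(1+O(\kappa))\ell^2.$$

In case (a), $\theta=0$ and the first $k_0$ steps of the joining path lose nothing. Thus $S'_t\to0$, and $a(x_0,u_0)=0$. ∎

*Remark 4.1:* By (a), for every $R,\eta>0$ there is $c>0$ such that, for small ε, no loss above η occurs on $\Omega_R$ before iteration $\exp(c/\sqrt ε)$. The time scale in Theorem 3.2 is therefore optimal. By (b), the logarithm of the first iteration at which such a loss can occur is asymptotic to $\sqrt{\eta/(2ε)}$, as first $ε\to0$ and then $\eta,R\to0$.

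## V. EXAMPLES

*Example 5.1:* For $|\nu|\le1/2$, let

$$y_{k+1}=y_k+u_k,\qquad z_{k+1}=\tfrac12z_k\exp(\nu\tanh y_k),\qquad U=y^2+z^2+u^2.$$

Here $|z_{k+1}|\le0.83|z_k|$, so $J^*\le2y^2+4z^2$ and (2) holds. A change in $y_0$ can be absorbed by the first control, so $J^*$ is locally Lipschitz.

For $\nu=0$, Theorem 3.1 bounds the loss for all iterations. For every $\nu\ne0$, (17) holds and Theorem 4.1 applies. The linearization of $F$ is the same in both cases, so it does not decide whether errors accumulate.

*Example 5.2:* This example is a smooth undiscounted relative of the chain examples in [2], [3]. Let

$$F(z,u)=z\,e^{-1+\varphi(z,u)},\qquad \varphi=\frac{2z^2}{1+z^4}\cdot\frac{2u^4}{1+u^4},\qquad U=u^2+\frac{z^2-F^2}{10}.$$

We have $0\le\varphi\le\min\{2,u^2\}$, $z^2\varphi\le2u^2$, and $e^{2\varphi}\le1+27\varphi$. Hence $F^2\le0.14z^2+7.4u^2$ and $U\ge0.086z^2+0.26u^2$. Telescoping gives $J^*=z^2/10$ and $a=u^2$. Assumptions 1–3 hold with $\gamma=3$.

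Suppose that $2iε>1$, and take

$$\pi_{i-k}(z)=ε-2ε\min\{1,\ln_+(e^k|z|)\},\qquad 1\le k\le i.$$

From $z_0=1$ we have $\ln(e^kz_k)=\Theta_k\le S_{i+1}$. Thus (7) is at least

$$S_{i+1}+iε-2iε\min\{1,S_{i+1}\}\ge1-iε,$$

and the value $1-iε$ is attained exactly when $u_0=\pm1$ and all later controls vanish. Therefore $\hat v_i(1)=\pm1$.

Since $F(1,\pm1)=1$, the closed loop stays at $z=1$ and has infinite cost. Its one-step loss is 1, while $2iε$ may be arbitrarily close to 1. So even the constant in $\Lambda_i\le2iε$ cannot be improved for this fixed analytic system.

*Example 5.3:* The ability to reach the origin in finite time does not prevent accumulation. Let $F=z(1/2+\sin u)$ and $U=z^2+u^2$. This system is not of the form (1). Here $z^2\le J^*\le4z^2/3$, and $J^*$ is concave in $z^2$, so Assumption 2 holds with $\gamma=3$.

The control $u=-\pi/6$ reaches the origin in one step with loss below $0.28$. From a nonzero state in $\Omega_{1/4}$, every step to the origin loses more than $1/12$, so no $(1/12)$-path gets there. Lemma 3.1(b) and (c) give $\Lambda_i(ε,1/4)>1/12$ as soon as $2iε\ge0.28$.

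## VI. CONCLUSION

For systems (1) under Assumptions 1–3, the bound $2iε$ on the loss of the control law can be replaced by a small bound uniform in $i$ exactly when the system is decoupled. Otherwise no guarantee of vanishing loss on all compact sets extends beyond $\exp(C/\sqrt ε)$ iterations. Both this time scale and the scale $1/ε$ suggested by [1] are attained.

The lower bounds concern worst-case errors that change with the iteration and have no common modulus of continuity near $z=0$. They show a fixed loss, which may entail instability, as in Example 5.2, but is not proved to do so in general. The exact time scale remains open when small periodic paths have nonzero phase but (17) fails. The classification of systems not of the form (1) also remains open.
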